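# Uniformly Robust Non-Gaussian Inference and the Limits of Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent non-Gaussian shocks identify the mixing matrix of a linear system, but identification fades as the shocks approach normality. Existing guarantees for efficient score tests in this model are local in the shock densities. We construct a score statistic that is asymptotically chi-squared uniformly over all shock distributions satisfying a fourth moment condition. No density, score estimation rate or rank estimate is required. The test remains efficient when the densities drift to the Gaussian. If the log density scores have unknown Hölder smoothness $s$, it is efficient whenever all but one of the shocks lie at a Fisher distance of larger order than $n^{-s/(2s+3)}$ from the Gaussian. This condition is necessary. At that order no valid test is efficient, and below it every valid test has trivial worst case power against alternatives that could be detected if the densities were known. The test extends to simultaneous equations models with covariates.

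Keywords: Weak identification, uniform inference, semiparametric efficiency, independent component analysis.

## 1 Introduction

Departures from normality are a popular source of identification in structural models. The basic example is the independent component analysis (ICA) model
$$Y=A^{-1}\epsilon ,\tag{1}$$
in which $\epsilon$ collects $K\ge2$ independent shocks with mean zero and variance one. If at most one shock is Gaussian, $A$ is identified up to the order and signs of its rows (Comon, 1994). As the shocks approach normality, the information about rotations of $A$ tends to zero.

Lee and Mesters (2020) proposed to test hypotheses on $A$ with a semiparametric efficient score statistic. Their Theorem 1 shows that its null rejection probability tends to the nominal level at each fixed vector of densities, Gaussian or not. The theorem assumes smooth densities, $4+\delta$ moments for the shocks and their log density scores, and a convergence rate for an estimator of these scores. Lee and Mesters (2024) and Hoesch, Lee and Mesters (2024) obtain locally uniform size in models with covariates and dynamics. Lee (2024) proves local optimality for such tests when the information may be singular.

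Two questions remain. First, can an efficient test control size over all shock distributions at once? Second, what power is attainable near the Gaussian? The results above express power through the information at the limiting densities, which is zero for rotations when the limit is Gaussian. Yet if the shocks are at Fisher distance $\rho$ from normality, a researcher who knew their densities could detect a rotation of order $1/(\sqrt n\rho)$.

We answer both questions with one statistic. Theorem 1 shows that its null distribution converges to a chi-squared law uniformly under a fourth moment condition, even for discrete shocks. The same theorem gives efficient local power along drifting sequences of densities. Theorem 2 shows that, over Hölder classes of smoothness $s$, the power available with known densities can be attained if and only if
$$n^{s/(2s+3)}\rho\to\infty .$$
Our test attains it in this whole range, without knowing $s$ and without a logarithmic loss. Theorem 3 adds covariates and an unknown covariance matrix. To our knowledge, the uniform size result for an efficient test and the threshold are both new.

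The paper draws on three bodies of work. In the literature on weak identification, our drifting sequences are semi-strong in the sense of Andrews and Cheng (2012). They lie outside the $n^{-1/2}$ neighborhoods studied by Kaji (2021). Projecting a normal vector on a subspace with a random limit is the idea of Kleibergen (2005), and Andrews and Guggenberger (2019) treat uniformity under singular variances in moment models. The efficiency loss at our threshold resembles the loss from many instruments (Bekker, 1994).

In the ICA literature, the efficient score is due to Amari and Cardoso (1997), and Chen and Bickel (2006) give an estimator that is efficient at fixed densities. The rank methods of Ilmonen and Paindaveine (2011) and Hallin and Mehta (2015) are efficient at chosen reference densities. Drautzburg and Wright (2023) obtain robust confidence sets from independence tests, and Hallin, Meintanis and Nordhausen (2024) calibrate independence tests by permuting each component. Sokol, Maathuis and Falkeborg (2014) study identification under a given, shrinking contamination of the Gaussian.

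From adaptive inference we borrow the smoothed score and smoothed Fisher information (Stone, 1975; Gupta, Lee and Price, 2023; Wibisono, Wu and Yang, 2024), penalized selection (Barron, Birgé and Massart, 1999), and estimation of scores from order statistics (Hallin and Werker, 2003). Our lower bound uses bumps with random signs, as do Ritov and Bickel (1990). The exponent $s/(2s+3)$ is the classical one for estimating a density derivative (Stone, 1980).

Section 2 gives a general result on score tests and Section 3 applies it to the ICA model. Section 4 concludes. Proofs are in Appendices A and B.

## 2 Robust testing with nearly singular information

A score statistic can be written as $\hat S_n=|\hat\Pi_nT_n|^2$, where $T_n$ is asymptotically standard normal and $\hat\Pi_n$ is an estimated orthogonal projection of rank $L$. When the information is nearly singular, $\hat\Pi_n$ can have a random limit that depends on the limit of $T_n$. The following condition allows for this.

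**Assumption 1.** *Under laws $P_n^0$, the vector $T_n=(T_{1n}',T_{2n}')'$, the projection $\hat\Pi_n$, a scalar $V_n$ and a vector $W_n$ converge jointly in distribution to $N=(N_1',N_2')'$, $\Pi$, $V$ and $W$, where*

1. *$N\sim\mathcal N(0,I)$, $(N_1,V,W)$ is centered normal, and $V$ is uncorrelated with $N_1$;*
2. *$N_2$ is independent of $(N_1,V,W,\Pi)$;*
3. *the diagonal block $\Pi_{11}$ of $\Pi$ that corresponds to $N_1$ is non-random.*

In applications $V_n$ is a nuisance score and $W_n$ is a preliminary estimator. Either may be zero.

**Proposition 1.** *Given Assumption 1, $\hat S_n\rightsquigarrow\chi^2_L$ under $P^0_n$. Suppose also that $d,d_0$ are non-random vectors with $\Pi d=d$ and $\Pi d_0=0$ almost surely, and that*
$$\log\frac{dP_n^1}{dP_n^0}=(d+d_0)'T_n+V_n-\tfrac12\big(|d|^2+|d_0|^2+\operatorname{Var}V\big)+o_{P^0_n}(1).$$
*Then $\hat S_n\rightsquigarrow\chi^2_L(|d|^2)$ under $P_n^1$, jointly with convergence of $W_n$ to a normal vector. Once that vector is centered, the joint limit depends only on $d$, $\Pi_{11}$ and the covariance matrix of $(N_1,W)$.*

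## 3 Robust and efficient non-Gaussian inference

### 3.1 Semiparametric ICA model

We observe $n$ independent copies of (1), with $A=A(\alpha)$ continuously differentiable, and test $H_0:\alpha=\alpha_0$. Put $A_0=A(\alpha_0)$ and $X_i=A_0Y_i$. Let $\mathcal Z$ be the span of the matrices $(\partial A/\partial\alpha_l)(\alpha_0)A_0^{-1}$ and let $L=\dim\mathcal Z\ge1$. We write alternatives as $A=e^ZA_0$. For shock $k$ define
$$\mu_{3,k}=\mathbb E\epsilon_k^3,\qquad q_k(x)=x^2-1-\mu_{3,k}x,\qquad v_k=\mathbb Eq_k(\epsilon_k)^2=\mathbb E\epsilon_k^4-1-\mu_{3,k}^2 .$$
For size we need only the following.

**Assumption 2.** *The law of each shock belongs to a family $\mathcal F$ of laws with mean zero and variance one, over which $\epsilon_k^4$ is uniformly integrable and $v_k$ is bounded away from zero.*

For power we need densities. Let $\mathscr H$ be the set of densities $\eta$ with mean zero and variance one such that $\sqrt\eta$ is locally absolutely continuous and both $(1+x^2)\sqrt\eta$ and $(1+|x|)(\sqrt\eta)'$ are square integrable. Convergence in $\mathscr H$ means $L^2$ convergence of these two functions. The set $\mathscr H$ contains all densities allowed by Lee and Mesters (2020), and its compact subsets satisfy Assumption 2.

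For $\eta_k\in\mathscr H$ let
$$\phi_k=\eta_k'/\eta_k,\qquad \psi_k(x)=\phi_k(x)+x,\qquad \rho_k^2=\mathbb E\psi_k(\epsilon_k)^2 .$$
Thus $\rho_k=\rho(\eta_k)$ is the Fisher distance to the standard normal density $\varphi$. We write $\rho_{(2)}$ for the second smallest of $\rho_1,\dots,\rho_K$. Define
$$DZ=\Big(\big(-2Z_{kk}/\sqrt{v_k}\big)_k,\ \big(-Z_{kj}-Z_{jk}\big)_{k<j},\ \big(\rho_kZ_{kj}\big)_{k\ne j}\Big),$$
$$e(x)=\Big(\big(q_k(x_k)/\sqrt{v_k}\big)_k,\ \big(x_kx_j\big)_{k<j},\ \big(\psi_k(x_k)x_j/\rho_k\big)_{k\ne j}\Big),$$
where $\psi_k/\rho_k$ is read as $q_k/\sqrt{v_k}$ if $\rho_k=0$.

**Lemma 1.** *The entries of $e(\epsilon)$ are orthonormal. The efficient score of Lee and Mesters (2020, Lemma 1) in direction $Z$,*
$$\tilde\ell_Z(x)=\sum_{k\ne j}Z_{kj}\phi_k(x_k)x_j-2\sum_kZ_{kk}q_k(x_k)/v_k ,$$
*equals $(DZ)'e(x)$. The efficient information is therefore*
$$\mathcal I(Z)=|DZ|^2=\sum_k\frac{4Z_{kk}^2}{v_k}+\sum_{k<j}(Z_{kj}+Z_{jk})^2+\sum_{k\neq j}\rho_k^2Z_{kj}^2 .\tag{2}$$

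### 3.2 Uniformly robust score test

We estimate the length and the direction of each $\psi_k$ separately. For $0<h\le1/2$ let
$$w_h(z,x)=\frac{e^{-|z-\arctan x|/h}}{2h},\qquad \kappa_h(x)=(1-h|x|)_+,\qquad g_h=x\kappa_h-\kappa_h'-\kappa_h\,\partial_x\log w_h ,$$
with derivatives set to zero at kinks. For an arbitrary law of a scalar $\epsilon$ define
$$p_h(z)=\mathbb Ew_h(z,\epsilon),\qquad m_h(z)=\frac{\mathbb E[w_h(z,\epsilon)g_h(z,\epsilon)]}{p_h(z)},$$
$$R_h^2=\int m_h^2p_h\,dz,\qquad \psi^h(x)=\kappa_h(x)\int w_h(z,x)m_h(z)\,dz .$$
For densities in $\mathscr H$, the last two are smoothed versions of $\rho^2$ and $\psi$, and $R_h\le\rho$ (see Appendix B).

Let $\mathcal G_n=\{2^{-j}:j\ge1,\ 8^j\le n\}$ and let $\mathbb P_n$ denote the sample average. Let $\tilde X_{ki}$ be the $k$th series standardized by its sample mean and variance, and put $\hat\mu_{3,k}=\mathbb P_n\tilde X_k^3$ and $\hat v_k=\mathbb P_n\tilde X_k^4-1-\hat\mu_{3,k}^2$. For each $k$ proceed as follows.

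1. Compute $\hat R_h$ and $\hat\psi^h$ from the empirical law of $X_{k1},\dots,X_{kn}$.
2. Let $\hat h$ maximize $\hat R_h^2-40/(nh^3)$ over $\mathcal G_n$. Let $\hat\rho_k^2$ be the larger of this maximum and $1/n$.
3. Regress $\hat\psi^{\hat h}(X_{ki})$ on $(1,X_{ki})$, and let $\hat u_{ki}$ be the residuals scaled to mean square one. If the residuals vanish, or if $\max_i|\hat u_{ki}|>\sqrt n(\log n)^{-1/4}$, use $\hat u_{ki}=(\tilde X_{ki}^2-1-\hat\mu_{3,k}\tilde X_{ki})/\sqrt{\hat v_k}$ instead.

Let $T_n$ stack, in the same order as $e$,
$$T^d_k=\frac{\sqrt n\,\mathbb P_n(X_k^2-1-\hat\mu_{3,k}X_k)}{\sqrt{\hat v_k}},\qquad T^s_{kj}=\sqrt n\,\mathbb P_n\tilde X_k\tilde X_j,\qquad T^\psi_{kj}=\sqrt n\,\mathbb P_n\hat u_k\tilde X_j .$$
Let $\hat D$ be $D$ evaluated at $(\hat v_k,\hat\rho_k)$, and let $\hat\Pi_n$ project on $\hat D\mathcal Z$. Since $\hat D$ is injective, $\hat\Pi_n$ has rank $L$. The statistic is
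$$\hat S_n=|\hat\Pi_nT_n|^2 ,$$
set to zero if a sample variance or some $\hat v_k$ vanishes. The test rejects when $\hat S_n$ exceeds the $1-a$ quantile $c$ of $\chi^2_L$, where $a\in(0,1)$.

Its power depends on how accurately $\psi_k$ can be recovered. We measure this by
$$\delta_n(\eta)^2=\min_{h\in\mathcal G_n}\Big\{\rho^2-R_h^2+\frac1{nh^3}\Big\}.$$

**Assumption 3.** *The densities $\eta_{k,n}$ stay in a compact subset of $\mathscr H$, and $A=e^{Z_n}A_0$ with $\operatorname{dist}(Z_n,\mathcal Z)=o(n^{-1/2})$ and $n\mathcal I(Z_n)\to\mu<\infty$. For every $k$,*
$$\sqrt n\,\theta_k\,\delta_n(\eta_{k,n})\to0,\qquad\text{where }\ \theta_k=n^{-1/2}\vee\max_{j\ne k}|Z_{n,kj}| .\tag{3}$$

Here $\mathcal I$ is evaluated at the current densities rather than at their limit, so $Z_n$ may be much larger than $n^{-1/2}$.

**Theorem 1.**

(i) *Under $H_0$ and Assumption 2,*
$$\sup_{\mathcal F^K}\ \sup_x\big|P(\hat S_n\le x)-P(\chi^2_L\le x)\big|\to0 .$$

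(ii) *Under Assumption 3, $\hat S_n\rightsquigarrow\chi^2_L(\mu)$.*

(iii) *Suppose the matrices in $\mathcal Z$ have zero diagonal, as when $A$ is orthogonal. Compute a $p$-value for $\hat S_n$ by permuting each of the $K$ series separately. The resulting test has level at most $a$ for every $n$ and all laws of the independent shocks. Under Assumption 3 it has the same limiting power as in (ii).*

We next verify (3). Since the $\rho_k$ are bounded, (2) shows that $n\mathcal I(Z_n)=O(1)$ forces $\sqrt n|Z_{n,kj}|\le C/(\rho_k\vee\rho_j)$ for $k\ne j$. So (3) holds for all such alternatives if
$$\delta_n(\eta_{k,n})=o(\rho_k\vee\rho_{(2)})\quad\text{for every }k .\tag{4}$$

For $s>0$ let $m=\lceil s\rceil-1$, and fix $\Lambda>\int|x|^{8s+5}\varphi$. Let $\mathscr H(s,\Lambda)$ consist of the positive $\eta\in\mathscr H$ with $\int|x|^{8s+5}\eta\le\Lambda$ and, whenever $|y-x|\le1$,
$$|\psi(x)|\le\Lambda(1+|x|),\qquad|\psi^{(m)}(y)-\psi^{(m)}(x)|\le\Lambda(1+|x|)|y-x|^{s-m}.$$

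**Proposition 2.**

(i) *$\delta_n\to0$ uniformly on compact subsets of $\mathscr H$.*

(ii) *If $\eta_n\to\varphi$ in $\mathscr H$, $\psi_n\sqrt{\eta_n}/\rho(\eta_n)$ converges in $L^2$, and $\sqrt n\rho(\eta_n)\to\infty$, then $\delta_n(\eta_n)=o(\rho(\eta_n))$.*

(iii) *$\mathscr H(s,\Lambda)$ is relatively compact in $\mathscr H$. If $\eta_n\in\mathscr H(s,\Lambda)$, $r_n\ge\rho(\eta_n)$ and $n^{s/(2s+3)}r_n\to\infty$, then $\delta_n(\eta_n)=o(r_n)$.*

Three remarks relate these results to earlier ones.

First, by Proposition 2(i), Theorem 1(ii) covers $\alpha_n=\alpha_0+t/\sqrt n$ along every convergent sequence of densities. It gives the efficient noncentrality without any rate condition.

Second, consider one Gaussian shock and $K-1$ standardized Student shocks with $\nu\to\infty$ degrees of freedom. For the latter, $\psi(x)=(x^3-3x)/(\nu-2+x^2)$, and dominated convergence gives $\nu\psi\sqrt\eta\to(x^3-3x)\sqrt\varphi$ in $L^2$. Also $\delta_n(\varphi)^2=8/n$. Hence (4) holds whenever $\nu=o(\sqrt n)$, and the test detects rotations of order $\nu/\sqrt n$. By Lemma 5 below, knowing the densities would not raise the minimum power over $\{n\mathcal I(Z)=\mu\}$.

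Third, the test always uses $L$ degrees of freedom. At fixed densities with exactly singular information, the test of Lee and Mesters has the same noncentrality with fewer degrees of freedom, and can therefore be more powerful there.

### 3.3 The efficiency threshold

Suppose $\mathcal Z$ contains a nonzero skew-symmetric matrix. Otherwise $\mathcal I$ is uniformly nonsingular on $\mathcal Z$ and (3) is automatic. The leading cases are orthogonal $A$ and unrestricted $A$, and in both $e^ZA_0$ belongs to the model for all $Z\in\mathcal Z$.

Call a sequence of tests $\Phi_n$ *valid* if $\limsup_n\sup_\eta\mathbb E_{0,\eta}\Phi_n\le a$, with the supremum over $\mathscr H(s,\Lambda)^K$. For $\mu>0$ and positive $\underline\rho_n\to0$, define
$$\mathcal M_n(\Phi_n)=\inf\big\{\mathbb E_{Z,\eta}\Phi_n:\ \eta\in\mathscr H(s,\Lambda)^K,\ \rho_{(2)}\ge\underline\rho_n,\ Z\in\mathcal Z,\ n\mathcal I(Z)=\mu\big\},$$
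and let $\pi(\mu)=P(\chi_L^2(\mu)>c)$.

**Theorem 2.** *Every valid sequence satisfies $\limsup\mathcal M_n(\Phi_n)\le\pi(\mu)$. Moreover:*

(i) *If $n^{s/(2s+3)}\underline\rho_n\to\infty$, the valid test $\mathbf 1\{\hat S_n>c\}$ has $\mathcal M_n\to\pi(\mu)$.*

(ii) *If $n^{s/(2s+3)}\underline\rho_n=O(1)$, every valid sequence has $\limsup\mathcal M_n<\pi(\mu)$.*

(iii) *If $n^{s/(2s+3)}\underline\rho_n\to0$, every valid sequence has $\limsup\mathcal M_n\le a$.*

The condition on $\rho_{(2)}$ is a quantitative form of the rule that at most one shock may be Gaussian. The negative statements cover tests that know $s$, $\Lambda$ and $\underline\rho_n$.

### 3.4 Extension for covariates

Consider the simultaneous equations model
$$Y_i=B_0+BM_i+(Q\Omega)^{-1}\epsilon_i ,$$
where $Q$ is orthogonal and $\Omega$ is lower triangular with positive diagonal. The $M_i$ are i.i.d. and independent of the shocks, with a fixed law that has a finite nonsingular covariance matrix. We test $Q=Q_0$, treating the fixed parameter $\beta=(B_0,B,\Omega)$ as a nuisance.

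Let $\tilde\beta$ consist of the least squares coefficients and the inverse Cholesky factor of the residual covariance matrix. Following Le Cam's discretization device, round its entries to the nearest multiples of $n^{-1/2}$ to obtain $\hat\beta$.

Apply Section 3.2 to $X_i(\beta)=Q_0\Omega(Y_i-B_0-BM_i)$ with two changes. Because the intercept is unknown, replace the third moments by zero in $q_k$, $v_k$, $D$, $\hat D$ and $T^d$, but not in step 3, and mark the results by a star. Next, let $\mathcal Z_0=\{Q_0ZQ_0':Z\text{ lower triangular}\}$ and project on the orthogonal complement of $\hat D^*\mathcal Z_0$ in $\hat D^*\mathbb R^{K\times K}$. Call the statistic $\hat S_n^*(\beta)$.

**Theorem 3.** *Let the densities stay in a compact subset of $\mathscr H$. Let $Q=e^{Z_n}Q_0$, where the $Z_n$ are skew-symmetric, satisfy (3), and*
$$n\min_{Z_0\in\mathcal Z_0}|D^*(Z_n+Z_0)|^2\to\mu<\infty .$$
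*Then $\hat S_n^*(\hat\beta)\rightsquigarrow\chi^2_{K(K-1)/2}(\mu)$. In particular, the null limit holds uniformly over compact subsets of $\mathscr H$.*

## 4 Conclusion

Uniform size control and efficiency are compatible in the ICA model. Efficiency survives as the shocks approach normality, up to a boundary set by the smoothness of their densities, and no test is efficient at or beyond that boundary. We have not determined the best detection rate below the boundary, and we do not treat dynamic models. The penalty constant 40 was chosen for the proofs, and finite sample performance remains to be studied.

## Appendix A: Main proofs

We write $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_2$ for the $L^2$ norms under the null law, the empirical law and Lebesgue measure. The constant $C$ may change between lines. We often drop the index $n$, and we pass to subsequences freely, since the asserted limits do not depend on the subsequence. Lemmas 2–5 follow the main proofs.

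Let $\mathcal O$ be generated by the order statistics of the $K$ series. Under $H_0$ and given $\mathcal O$, the series are arranged by independent uniform permutations. Both $T^d$ and $\hat\Pi_n$ are $\mathcal O$-measurable.

Let $f=\prod_k\sqrt{\eta_k}$. Under $A=e^ZA_0$, the root density of $X_i$ is $U_Zf$, where $U_Zy(x)=e^{\operatorname{tr}Z/2}y(e^Zx)$. The operators $U_Z$ are unitary and converge strongly to the identity as $Z\to0$. Put $G_Zy=\frac12(\operatorname{tr}Z)y+(Zx)'\nabla y$. If $y$ is weakly differentiable and $y,G_Zy\in L^2$, then by mollification
$$U_Zy-y=\int_0^1U_{tZ}G_Zy\,dt,\qquad\text{so that}\qquad\|U_Zy-y\|_2\le\|G_Zy\|_2 .\tag{5}$$
Direct calculation gives $2G_Zf=\dot\ell_Zf$, where
$$\dot\ell_Z=\tilde\ell_Z+\sum_kZ_{kk}\xi_k(x_k),\qquad\xi_k=1+x\phi_k+2q_k/v_k .\tag{6}$$

Finally, if $\sqrt{\eta_n}\to\sqrt\eta$ and $y_n\sqrt{\eta_n}\to y\sqrt\eta$ in $L^2$, then
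$$\|y_n-b\|_{L^2(\eta_n)}\to\|y-b\|_{L^2(\eta)}\quad\text{for every bounded }b.\tag{7}$$
Since $(\sqrt\eta)'=0$ almost everywhere on $\{\eta=0\}$, it follows that $\phi_k^2$ and $x^2\phi_k^2$ are uniformly integrable over compact subsets of $\mathscr H$.

**Proof of Proposition 1.** Write $\Pi=HH'$ with $H'H=I_L$, and let $H_1$ consist of the rows corresponding to $N_1$. Two matrices of equal size with the same value of $H_1H_1'$ differ by an orthogonal factor on the right. Since $H_1H_1'=\Pi_{11}$, we can choose $H$ as a measurable function of $\Pi$ with $H_1$ non-random. If $d\ne0$, apply this to $\Pi-dd'/|d|^2$ and take $d/|d|$ as the first column. The choice of $H_1$ depends only on $\Pi_{11}$ and $d$.

Let $\bar H=(H,d_0)$, with upper block $\bar H_1$. Given $(N_1,V,W,\Pi)$, the vector $\bar H'N$ is normal with mean $\bar H_1'N_1$ and non-random variance $\operatorname{diag}(I_L,|d_0|^2)-\bar H_1'\bar H_1$. So $(\bar H'N,V,W)$ is jointly normal. Moreover $H'N\sim\mathcal N(0,I_L)$, it is uncorrelated with $d_0'N$ and $V$, and its covariance with $W$ is $H_1'\operatorname{Cov}(N_1,W)$. The first claim follows from $|\Pi N|=|H'N|$.

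The log likelihood ratio converges jointly with these variables to
$$\mathcal L=|d|(H'N)_1+d_0'N+V-\text{constant},\qquad \mathbb Ee^{\mathcal L}=1 .$$
By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), limits under $P_n^1$ are obtained by reweighting with $e^{\mathcal L}$. This shifts $H'N$ by $(|d|,0,\dots,0)'$, shifts $W$ by a constant, and leaves covariances unchanged. □

**Proof of Lemma 1.** For $l=0,\dots,3$, both $x^l\eta_k$ and its derivative are integrable, so the derivative integrates to zero. Hence $\mathbb E\epsilon_k^l\phi_k(\epsilon_k)$ equals $0,-1,0,-3$ respectively. It follows that $\psi_k$ is orthogonal to $1,x$, and that $\xi_k$ is orthogonal to $1,x,x^2$. Orthonormality now follows from independence. Substituting $\phi_k=\psi_k-x$ gives the formula. □

**Proof of Theorem 1.** (i) By Lemma 3 and Proposition 1, $\hat S_n\rightsquigarrow\chi^2_L$ along every sequence of laws in $\mathcal F^K$. The limit is continuous, which gives the claim.

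(ii) Put $r_k=1/(\sqrt n\theta_k)$. Then $\rho_k=O(r_k)$ by (2), and $\delta_n(\eta_k)=o(r_k)$ by (3). Since $\delta_n\ge n^{-1/2}$, we also have $Z_n\to0$.

Let $h$ attain $\delta_n(\eta_k)$, so that $\theta_k/h\le\sqrt n\theta_k\delta_n\to0$. By (13) and (14), Lemma 4 applies with $\tilde\psi_k=\psi_k^h$. By (6), under the null law the log likelihood ratio equals
$$\sum_i\tilde\ell_{Z_n}(X_i)+V_n-\tfrac12(\mu+\operatorname{Var}V_n)+o_P(1),\qquad V_n=\sum_{i,k}Z_{n,kk}\xi_k(X_{ki}).$$

Pass to a subsequence with $\sqrt nDZ_n\to d$, so that $|d|^2=\mu$. Lemma 7 gives $\sqrt n\hat DZ_n\to d$ in probability. Given the $k$th series, $\sqrt n\,\mathbb P_n[(\hat\rho_k\hat u_k-\psi_k)X_j]$ has mean zero and variance $\|\hat\rho_k\hat u_k-\psi_k\|_n^2$, which is $o_P(r_k^2)$ by Lemma 7. Since $\sqrt n|Z_{n,kj}|\le1/r_k$ and the sample moments are consistent,
$$\sum_i\tilde\ell_{Z_n}(X_i)=\sqrt n(\hat DZ_n)'T_n+o_P(1)=d'T_n+o_P(1).\tag{8}$$
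Also $\hat D=O_P(1)$ and $\operatorname{dist}(Z_n,\mathcal Z)=o(n^{-1/2})$, so $\hat\Pi_nd\to d$ in probability. Apply Lemma 3 and Proposition 1 with $d_0=0$.

(iii) The level follows from the conditional law given $\mathcal O$. The statistic does not involve $T^d$, and $\hat\Pi_n$ is unchanged by the permutations. By the proof of Lemma 3, the permutation distribution therefore converges in probability to $\chi^2_L$ under the null law. By contiguity it does so under the alternatives in (ii). □

**Proof of Theorem 2.** For (i), apply Proposition 2(iii) with $r_n=\rho_k\vee\rho_{(2)}$ along any sequence in the set defining $\mathcal M_n$. This gives (4), and Theorem 1 applies. We prove the upper bounds in four steps.

*Step 1: a family of densities.* Fix a nonzero smooth $b_0$ supported in $(0,1)$ with $\int x^lb_0=0$ for $l=0,1,2$. Divide $[0,1]$ into $J$ equal cells, where $J\to\infty$ and $J=O(n^{1/(2s+3)})$. Put
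$$\gamma=c_0J^{-1-s},\qquad b(x)=\frac{\gamma}{\varphi(x)}\sum_{m=0}^{J-1}b_0(Jx-m),\qquad\eta_\omega=\varphi\,(1+\omega b),$$
where the function $\omega$ equals a sign $\omega_m$ on cell $m$. These densities have mean zero and variance one and tend to $\varphi$ in $\mathscr H$.

We have $\psi_\omega=\omega b'/(1+\omega b)$ and $\|\psi_\omega^{(l)}\|_\infty\le C_l\gamma J^{l+1}$. So for a small fixed $c_0\le1$, all $\eta_\omega$ lie in $\mathscr H(s,\Lambda)$ once $n$ is large. With $\rho_*^2=\int b'^2\varphi\asymp J^{-2s}$, we have uniformly
$$|b'|\le C\rho_*,\qquad\psi_\omega=\omega b'+O(\gamma\rho_*),\qquad\rho(\eta_\omega)=\rho_*(1+O(\gamma)).\tag{9}$$

Give each shock such a density, with its own signs. If $n\mathcal I(Z_n)=O(1)$, then $\theta_k\le C/(\sqrt n\rho_*)$, so $\theta_kJ\to0$. Lemma 4 therefore applies with $\tilde\psi_k=\psi_k$, and so does Lemma 5. Letting $J$ grow so slowly that $\rho_*\ge2\underline\rho_n$ proves the first assertion of the theorem.

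From now on take $J=\lceil(n/F)^{1/(2s+3)}\rceil$ for a constant $F>0$, so that $n\gamma^2/J\le F$. The inequality $\rho_*\ge2\underline\rho_n$ holds eventually for some $F$ in case (ii), and for every $F$ in case (iii).

*Step 2: the signs cannot be learned.* Draw all signs independently and uniformly, and consider one series $(X_i)$ under the null. Given the data, its signs are independent with means $t_m=\tanh\lambda_m$, where
$$\lambda_m=\sum_i\mathbf 1\{X_i\in\text{cell }m\}\operatorname{artanh}b(X_i).$$
Since $b\varphi$ integrates to zero on each cell, each summand has mean and second moment $O(\gamma^2/J)$ under every $\omega$. Thus $\mathbb E_\omega\lambda_m^2\le C(F+F^2)$. By $\tanh^2y\le1-e^{-y^2}$ and Jensen's inequality,
$$\mathbb E_\omega t_m^2\le\bar\tau:=1-e^{-C(F+F^2)}<1 .$$

Let $p_m=\rho_*^{-2}\int_{\text{cell }m}b'^2\varphi$, and let $\hat p_m$ be the same integral under the empirical law. Then $\sum p_m=1$, $p_m\le C/J$ and
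$$\mathbb E_\omega\sum_m|\hat p_m-p_m|\le C\big(\gamma+\sqrt{J/n}\big)\to0 .$$
Put $\tau=\sum_mp_mt_m^2$. Changing one observation changes $\tau$ by at most $C\gamma/J$. By the Efron–Stein inequality,
$$\mathbb E_\omega\tau\le\bar\tau,\qquad\operatorname{Var}_\omega\tau\le Cn\gamma^2/J^2\to0 .\tag{10}$$

*Step 3: proof of (iii).* Take a skew-symmetric $Z\in\mathcal Z$ with $n\rho_*^2\sum Z_{kj}^2=\mu$. Mix the law of the whole sample over the signs. The score of this mixture in direction $Z$ is
$$\sum_{k\ne j}Z_{kj}\sum_i\bar\psi_{ki}X_{ji},$$
where $\bar\psi_{ki}$ is the posterior mean of $\psi_k(X_{ki})$. This mean depends on series $k$ only. Series $j$ is independent of series $k$, and its entries are uncorrelated with mean zero and variance one. By (9) and (10),
$$\mathbb E\Big(\sum_i\bar\psi_{ki}X_{ji}\Big)^2=\sum_i\mathbb E\bar\psi_{ki}^2\le n\rho_*^2(\bar\tau+o(1)).$$

Apply (5) in $\mathbb R^{nK}$ to the root density of the mixture. The total variation distance between the mixtures at $0$ and at $Z$ is then at most $K\sqrt{\mu\bar\tau}+o(1)$. For each $\omega$, a multiple $(1+O(\gamma))Z$ satisfies $n\mathcal I=\mu$ exactly. By (5) this rescaling changes the law of the sample by $O(\gamma)$ in total variation. Hence $\limsup\mathcal M_n\le a+K\sqrt{\mu\bar\tau}$. Let $F\to0$.

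*Step 4: proof of (ii).* Suppose $\mathcal M_n(\Phi_n)\to\pi(\mu)$ along a subsequence. Let $T_\omega=\sqrt n\,\mathbb P_ne$ and let $\Pi_\omega$ project on $D\mathcal Z$, both evaluated at the densities with signs $\omega$. Put $S_\omega=|\Pi_\omega T_\omega|^2$. Applying Lemma 5 to every sequence of signs gives
$$\max_\omega\mathbb E_\omega\big|\Phi_n-\mathbf 1\{S_\omega>c\}\big|\to0 .$$
Draw $\omega$, then the null data, and then a fresh draw $\tilde\omega$ from the posterior. The data have the same joint law with $\tilde\omega$ as with $\omega$. Therefore
$$P(S_\omega>c>S_{\tilde\omega})\to0 .\tag{11}$$

We show that (11) is false. Extend a basis of the skew-symmetric matrices in $\mathcal Z$ to a basis of $\mathcal Z$, divide the former by $\rho_*$, and apply $D$. The images converge to linearly independent vectors. Thus $\Pi_\omega\to\operatorname{diag}(\Pi_1,\Pi_2)$ uniformly in $\omega$, where $\Pi_2\ne0$ acts on the third block of $e$.

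For each series, (9) and the posterior independence of the signs give
$$\rho_*^{-2}\,\mathbb P_n\psi_\omega\psi_{\tilde\omega}=\sum_mp_m\omega_m\tilde\omega_m+o_P(1)=\tau+o_P(1),$$
while $\|\psi_\omega\|_n/\rho_*$ and $\|\psi_{\tilde\omega}\|_n/\rho_*$ tend to one in probability. The posterior is $\mathcal O$-measurable, so the permutations remain independent and uniform given $(\mathcal O,\omega,\tilde\omega)$. Apply Lemma 2 with $y_k$ equal to the residual of $(\psi_\omega,\psi_{\tilde\omega})/\rho_*$ on $(1,X_k)$. The regression coefficients are $o_P(1)$ and do not affect the limit.

Along a further subsequence, $(T_\omega,T_{\tilde\omega})\rightsquigarrow((N_1,N_2),(N_1,\tilde N_2))$ with $N_1$ standard normal. Given $N_1$ and the limits of the $\tau$'s, corresponding entries of $N_2$ and $\tilde N_2$ form independent normal pairs with unit variances. By (10) their correlations lie in $[0,\bar\tau]$. The limit therefore has full support, and the event
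$$|\Pi_1N_1|^2+|\Pi_2N_2|^2>c>|\Pi_1N_1|^2+|\Pi_2\tilde N_2|^2$$
has positive probability. The corresponding set is open, so the portmanteau theorem contradicts (11). □

**Proof of Theorem 3.** The first two blocks of $D^*$ vanish on skew-symmetric matrices and are bounded below on $\mathcal Z_0$. So the minimizing $Z_0$ is $O(n^{-1/2})$, and $n\mathcal I(Z_n)=O(1)$. Pass to a subsequence along which the densities, $\sqrt nD^*Z_n$ and the fractional parts of $\sqrt n\beta$ converge.

Fix an integer vector $z$ and put $\beta_n=(\lfloor\sqrt n\beta\rfloor+z)/\sqrt n$ and $X_i=X_i(\beta_n)$. Let $P_n^0$ be the law at $(Q_0,\beta_n)$ and $P_n^1$ the true law. Under $P_n^1$,
$$\epsilon_i=e^{Z_n}e^{Z_{0n}}X_i+n^{-1/2}u_n(M_i),$$
where $Z_{0n}\in\mathcal Z_0$, $\sqrt nZ_{0n}$ converges, and the affine maps $u_n$ converge to some $u$. Since $Z_n\to0$, the product of exponentials is $e^{\bar Z_n}$ with $\bar Z_n=Z_n+Z_{0n}+o(n^{-1/2})$. This sequence also satisfies (3).

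The conditional root density of $X_i$ is $U_{\bar Z_n}[f(\cdot+n^{-1/2}u_n(M_i))]$. The gradients $\nabla f$ converge in $L^2$. By continuity of translations and dominated convergence, $\sqrt n[f(\cdot+n^{-1/2}u_n(M))-f]$ and $u(M)'\nabla f$ have a common limit in $L^2(dx\,dP_M)$. Applying $U_{\bar Z_n}$ does not change that limit. Hence the expansion in Lemma 4 holds with the additional score $n^{-1/2}\sum_ku_k(M)\phi_k(x_k)$.

As in (8), the linear part of the log likelihood ratio is $\bar d'T_n^*+V_n+o_P(1)$, where $\bar d=\lim\sqrt nD^*\bar Z_n$ and
$$V_n=\sum_{i,k}\big[\bar Z_{n,kk}\,\xi_k^*(X_{ki})+n^{-1/2}u_k(M_i)\phi_k(X_{ki})\big],\qquad\xi_k^*=1+x\phi_k+2q_k^*/v_k^* .$$
Both $\xi_k^*$ and $\phi_k$ are orthogonal to $1$ and $x^2$. So the summands of $V_n$ are uncorrelated with the entries of the starred version of $e$.

Let $W_n=\sqrt n(\tilde\beta-\beta_n)$. Up to $o_P(1)$, this is a linear function, not depending on $z$, of the normalized sums of $X_k$, $X_k^2-1$, $X_kX_j$ and $X_k(M-\mathbb EM)$. Given all $X_i$, the sums in $(V_n,W_n)$ that involve $M-\mathbb EM$ have a normal limit with non-random variance, by Lindeberg's theorem. The remaining sums are $\mathcal O$-measurable or equal $T^s+o_P(1)$. The proof of Lemma 3, applied to the subspaces $\mathbb R^{K\times K}$ and $\mathcal Z_0$, now gives Assumption 1. The law of the projection under $P_n^0$ does not depend on $z$.

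By Lemma 7, the projection on $\hat D^*\mathcal Z_0$ has a non-random limit $\Pi_0$. Put $d_0=\Pi_0\bar d$ and $d=\bar d-d_0$. Then $\Pi d=d$, $\Pi d_0=0$, $|d|^2=\mu$, and $d$ does not depend on $z$.

Under $P_n^1$, $\sqrt n(\tilde\beta-\beta)$ has a centered normal limit with nondegenerate coordinates. By Proposition 1, $(\hat S_n^*(\beta_n),\sqrt n(\tilde\beta-\beta))$ converges to a pair $(S,W)$ whose law does not depend on $z$, with $S\sim\chi^2_{K(K-1)/2}(\mu)$. Thus
$$P_n^1\big(\hat S^*_n(\hat\beta)\le x,\ \hat\beta=\beta_n\big)\to P(S\le x,\ W\in\mathcal C_z),$$
where the unit cubes $\mathcal C_z$ tile the space. Sum over $z$, using tightness. For the last claim, note that (3) holds for $Z_n=0$ by Proposition 2(i). □

**Lemma 2.** *For each $k$, let $(x_{ki},y_{ki})\in\mathbb R\times\mathbb R^l$, $i\le n$, be a non-random array with mean zero such that*
$$\mathbb P_nx_k^2=1,\quad\mathbb P_nx_ky_k=0,\quad\mathbb P_ny_ky_k'\to\Gamma_k,\quad\mathbb P_n|x_k|^3=O(1),\quad\max_i|y_{ki}|=o(\sqrt n).$$
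*Permute the $K$ arrays independently and uniformly. Then $\sqrt n\,\mathbb P_nx_kx_j$, $k<j$, and $\sqrt n\,\mathbb P_ny_kx_j$, $k\ne j$, converge jointly to independent $\mathcal N(0,1)$ and $\mathcal N(0,\Gamma_k)$ variables.*

*Proof.* We use the theorem of Bolthausen (1984). If $(c_{ii'})$ has zero row and column sums, $\varsigma^2=\sum c_{ii'}^2/(n-1)>0$ and $\pi$ is a uniform permutation, then $\sum_ic_{i\pi(i)}/\varsigma$ is within $Cn^{-1}\sum|c_{ii'}|^3/\varsigma^3$ of $\mathcal N(0,1)$ in Kolmogorov distance.

Take a linear combination of the statistics and group its terms by their larger index $k$. Given the first $k-1$ permutations, group $k$ has the above form with
$$c_{ii'}=n^{-1/2}(A_ix_{ki'}+B_i'y_{ki'}).$$
Here $A_i$ is linear in the permuted $x_{ji},y_{ji}$ with $j<k$, and $B_i$ is linear in those $x_{ji}$.

Sample covariances between different arrays have mean zero and variance $O(1/n)$. So $\varsigma^2=\mathbb P_nA^2+\mathbb P_nB'\Gamma_kB+o(1)$ converges in probability to the asserted variance of the group. Also
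$$n^{-1}\sum|c_{ii'}|^3\le Cn^{-1/2}\big(\mathbb P_n|A|^3\,\mathbb P_n|x_k|^3+\mathbb P_n|B|^3\,\mathbb P_n|y_k|^3\big)\to0 .$$
Hence the conditional characteristic function of group $k$ converges in probability to the asserted normal one. This is trivial if the limiting variance is zero. Integrate out the permutations in the order $K,\dots,2$. □

Since Lemma 2 holds for every sequence of such arrays, it applies conditionally to random arrays that satisfy its conditions in probability. By compactness, $\Gamma_k$ may be replaced by $\mathbb P_ny_ky_k'$ when this matrix is only bounded.

**Lemma 3.** *Under $H_0$, take any sequence of laws in $\mathcal F^K$. Let $V_n=\sqrt n\sum_k\mathbb P_ny_{k,n}(X_k)$, where the $y_{k,n}$ are orthogonal to $1$ and $q_k$ and have uniformly integrable squares. Then Assumption 1 holds along a subsequence, with $T_{1n}=(T^d,T^s)$, $T_{2n}=T^\psi$ and $W_n=0$.*

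*Proof.* By uniform integrability, the first four sample moments are consistent and $\max_i|X_{ki}|=o_P(n^{1/4})$. Step 3 of the construction thus ensures $\max_i|\hat u_{ki}|=o_P(\sqrt n)$. By Lemma 2, the law of $(T^s,T^\psi)$ given $\mathcal O$ converges in probability to the standard normal law. The triple $(T^d,V_n,\hat\Pi_n)$ is $\mathcal O$-measurable and tight, and Lindeberg's theorem applies to $(T^d,V_n)$. This gives parts 1 and 2.

For part 3, define the non-random number $\bar\rho_k^2$ as $\hat\rho_k^2$ was defined, with $\mathbb E\hat R_h^2$ in place of $\hat R_h^2$. By Lemma 6, $R_h^2\le\bar\rho_k^2+40$ on $\mathcal G_n$, and
$$\mathbb E(\hat\rho_k^2-\bar\rho_k^2)^2\le\sum_{h\in\mathcal G_n}\operatorname{Var}\hat R_h^2\le Cn^{-1/3}(1+\bar\rho_k^2).\tag{12}$$

For a fixed vector $t$,
$$|t|^2-t'\hat\Pi_{11}t=\min_{Z\in\mathcal Z}|(t,0)-\hat DZ|^2 .$$
This is a weighted least squares problem with a fixed design of full column rank, positive weights $(4/\hat v_k,1,\hat\rho_k^2)$ and bounded responses. By Cramer's rule and the Cauchy–Binet formula, its solution is a convex combination of the solutions of the nonsingular $L\times L$ subsystems (Ben-Tal and Teboulle, 1990). It is therefore bounded whatever the weights. Comparison with $Z=0$ also gives $\sum_{k\ne j}\hat\rho_k^2Z_{kj}^2\le|t|^2$ at the solution.

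The same facts hold for the problem with $(v_k,\bar\rho_k)$. By (12), $\hat\rho_k^2-\bar\rho_k^2$ is both $o_P(1+\bar\rho_k^2)$ and $o_P(1+\hat\rho_k^2)$. Inserting each solution in the other problem shows that the two minima differ by $o_P(1)$. Hence $\hat\Pi_{11}$ is within $o_P(1)$ of a bounded non-random sequence. □

**Lemma 4.** *Let the densities stay in a compact subset of $\mathscr H$, let $Z_n\to0$ with $n\mathcal I(Z_n)=O(1)$, and put $r_k=1/(\sqrt n\theta_k)$. Suppose there are bounded Lipschitz functions $\tilde\psi_k$ with*
$$\|\tilde\psi_k-\psi_k\|+\theta_k\big\|(1+|x|)(|\tilde\psi_k|+|\tilde\psi_k'|)\big\|=o(r_k),\qquad\theta_k\|\tilde\psi_k\|_\infty\to0 .$$
*Then under the null law the array $\dot\ell_{Z_n}(X_i)$ satisfies Lindeberg's condition, and the log likelihood ratio is*
$$\sum_i\dot\ell_{Z_n}(X_i)-\tfrac n2\|\dot\ell_{Z_n}\|^2+o_P(1).$$

*Proof.* Write $Z=Z_n$. By (2), $Z_{kk}$ and $Z_{kj}+Z_{jk}$ are $O(n^{-1/2})$, and $\rho_k=O(r_k)$. So $\sqrt nG_Zf$ is a linear combination, with bounded coefficients, of the functions
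$$(1+x_k\phi_k)f,\qquad x_kx_jf,\qquad r_k^{-1}\psi_k(x_k)x_jf .$$
We show that $\sup_{0\le t\le1}\|U_{tZ}y-y\|_2\to0$ for each such function $y$. For the first two types this holds because they range over compact subsets of $L^2$.

For the third type, choose a smooth compactly supported $\chi$ such that $\|\chi(x_j)-x_j\|\le\varepsilon$ for all $n$. Put $\tilde y=r_k^{-1}\tilde\psi_k(x_k)\chi(x_j)f$. Then $\limsup\|y-\tilde y\|_2\le C\varepsilon$, and
$$r_kG_Z\tilde y=\tilde\psi_k'\chi\,(Zx)_kf+\tilde\psi_k\chi'\,(Zx)_jf+\tilde\psi_k\chi\,G_Zf .$$
Row $k$ of $Z$ is $O(\theta_k)$, so the first term has norm $o(r_k)$. In the second term, the coefficient $Z_{jk}$ of $x_k$ is $O(\theta_k)$. The other coefficients tend to zero and multiply variables independent of $x_k$. So this term also has norm $o(r_k)$. The third has norm at most $Cn^{-1/2}\|\tilde\psi_k\|_\infty=o(r_k)$. Apply (5) to $\tilde y$ and let $\varepsilon\to0$.

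By (5) we conclude that $\sqrt n\|U_Zf-f-\frac12\dot\ell_Zf\|_2\to0$. The same approximations and (7) show that $\sqrt n\dot\ell_Z$ is eventually within $C\varepsilon$ in $L^2$ of a function with supremum $o(\sqrt n)$. This gives Lindeberg's condition.

The rest is Le Cam's standard expansion. Put $y_i=2(U_Zf/f-1)(X_i)$. Then $n\mathbb Ey_i=-n\|U_Zf-f\|_2^2$ and $n\|y_i-\dot\ell_Z\|^2\to0$. Hence
$$\sum_iy_i=\sum_i\dot\ell_Z(X_i)-\tfrac n4\|\dot\ell_Z\|^2+o_P(1),\qquad\sum_iy_i^2=n\|\dot\ell_Z\|^2+o_P(1),$$
and $\max_i|y_i|=o_P(1)$. Expand $2\sum_i\log(1+y_i/2)$ to second order. □

**Lemma 5.** *Let $\mu>0$. Suppose $\mathcal I$ is positive definite on $\mathcal Z$ and Lemma 4 applies to every sequence in $\mathcal Z$ with $n\mathcal I(Z_n)=O(1)$. Suppose all densities tend to $\varphi$ in $\mathscr H$. If $\limsup\mathbb E_0\Phi_n\le a$, the minimum power of $\Phi_n$ over $\{Z\in\mathcal Z:n\mathcal I(Z)=\mu\}$ has upper limit at most $\pi(\mu)$. If it converges to $\pi(\mu)$, then*
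$$\mathbb E_0\big|\Phi_n-\mathbf 1\{|\Delta_n|^2>c\}\big|\to0,$$
*where $|\Delta_n|$ is the length of the projection of $\sqrt n\,\mathbb P_ne$ on $D\mathcal Z$.*

*Proof.* Choose a basis $Z^1,\dots,Z^L$ that is orthonormal for $n\mathcal I$, and put $\Delta_{n,l}=\sum_i\tilde\ell_{Z^l}(X_i)$. Since $\xi_k=0$ at $\varphi$, we have $\|\xi_k\|\to0$. By Lemma 4, $\Delta_n\rightsquigarrow\Delta\sim\mathcal N(0,I_L)$, and the log likelihood ratio at $\sum_lt_lZ^l$ is $t'\Delta_n-|t|^2/2+o_P(1)$.

Along a subsequence $(\Phi_n,\Delta_n)\rightsquigarrow(\Phi,\Delta)$ with $\mathbb E\Phi\le a$, and the power at $t$ tends to $\mathbb E\Phi e^{t'\Delta-|t|^2/2}$. The average of this exponential over the sphere $|t|^2=\mu$ is strictly increasing in $|\Delta|$. By the Neyman–Pearson lemma the average power is at most $\pi(\mu)$, with equality only if $\Phi=\mathbf 1\{|\Delta|^2>c\}$ almost surely. □

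## Appendix B: Density score estimation

We consider one series and drop the index $k$. Put $\sigma_h^2=1/(nh^3)$. Since $|x\kappa_h|\le1/(4h)$, $|\kappa_h'|\le h\le1/(4h)$ and $|\partial_x\log w_h|\le1/(h(1+x^2))$, the functions $g_h$, $m_h$ and $\psi^h$ are bounded by $3/(2h)$ for every law.

Let $\zeta=\arctan\epsilon+hU$, where $U$ is an independent standard Laplace variable. Its conditional density is $w_h(\cdot,\epsilon)$. The map $\mathcal By=\mathbb E[\kappa_h(\epsilon)y(\epsilon)\mid\zeta]$ is an $L^2$ contraction. For $\eta\in\mathscr H$, integration by parts gives $m_h=\mathcal B\psi$, so $R_h=\|\mathcal B\psi\|$ and $\psi^h=\mathcal B^*\mathcal B\psi$. Define the seminorm
$$[y]_h^2=\|y\|^2-\|\mathcal By\|^2=\mathbb E(1-\kappa_h^2)y^2+\mathbb E\operatorname{Var}(\kappa_hy\mid\zeta)\le\|y\|^2 .$$
Then
$$\|\psi-\psi^h\|^2=\rho^2-2R_h^2+\|\psi^h\|^2\le\rho^2-R_h^2=[\psi]_h^2 .\tag{13}$$
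Differentiating under the integral gives $(1+|x|)(|\psi^h|+|(\psi^h)'|)\le Ch^{-1}\int w_h|m_h|\,dz$. By Jensen's inequality,
$$\big\|(1+|x|)(|\psi^h|+|(\psi^h)'|)\big\|\le C\rho/h,\qquad\|\psi^h\|_\infty\le3/(2h).\tag{14}$$

**Proof of Proposition 2.** (i) and (ii). Suppose $\sqrt{\eta_n}\to\sqrt\eta$ and $\psi_n\sqrt{\eta_n}/r_n\to y\sqrt\eta$ in $L^2$, and that $nr_n^2\to\infty$. Choose a smooth compactly supported $b$ with $\|y-b\|_{L^2(\eta)}<\varepsilon$.

The function $(\kappa_hb)\circ\tan$, extended by zero outside $(-\pi/2,\pi/2)$, is Lipschitz uniformly in $h$. Using its value at $\zeta$ to predict $\kappa_hb(\epsilon)$ gives $[b]_h^2\le C_bh$ under every law. By (7), for each fixed dyadic $h$,
$$\limsup\delta_n/r_n\le\varepsilon+\sqrt{C_bh}.$$
So $\delta_n=o(r_n)$. Take $r_n=1$ along convergent sequences for (i), and $r_n=\rho(\eta_n)$ for (ii).

(iii) The functions $\psi$ in the class are locally bounded and equicontinuous. The values $\eta(0)$ are bounded above and away from zero, because $[-2,2]$ has mass between $3/4$ and $1$. So every sequence has a subsequence along which $\psi$ and $\eta$ converge locally uniformly. The moment bound and $|\phi|\le C(1+|x|)$ control the tails, which gives convergence in $\mathscr H$.

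By (i) we may assume $r=r_n\to0$. Put $\lambda=r^{1/s}$ and $\bar x=\lambda^{-1/4}$, so that $r^2=\bar x^{-8s}$. By hypothesis $nr^2\lambda^3\to\infty$. Choose $h=t\lambda\in\mathcal G_n$ with $t\to0$ so slowly that $\sigma_h=o(r)$. It remains to show $[\psi]_h=o(r)$.

Let $y(z)=\psi(\tan z)\mathbf 1\{|z|\le\arctan(\bar x+1)\}$. Then
$$[\psi]_h^2\le3\,\mathbb E(1-\kappa_h^2)\psi^2+2\,\mathbb E(\psi(\epsilon)-y(\zeta))^2 .$$
The first expectation is at most $2h\bar x\rho^2+C\bar x^{-8s-3}=o(r^2)$. The complement of the event $\{|\epsilon|\le\bar x,\ |U|\le\bar x\}$ contributes at most $C\bar x^{-8s-3}+C\bar x^2e^{-\bar x}=o(r^2)$ to the second.

On that event, condition on $U=u$ and $\epsilon=x$. Put
$$l(x)=2\lambda(1+|u|)(1+x^2)\le C/\bar x,\qquad I_x=[x-l(x),\,x+l(x)].$$
For large $n$, the addition formula for the tangent gives $|\zeta|<\pi/2$ and $|\tan\zeta-x|\le t\,l(x)$. On $I_x$, the function $\psi$ differs from its Taylor polynomial of degree $\lceil s\rceil-1$ at $x$ by at most $\Lambda(1+|x|)|\cdot-x|^s$. By equivalence of norms on polynomials of this degree,
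$$(y(\zeta)-\psi(x))^2\le Ct^{2(s\wedge1)}\Big[\frac1{l(x)}\int_{I_x}\psi^2+(1+|x|)^2l(x)^{2s}\Big].$$

On $I_x$ we have $|\phi|\le C\bar x$. Hence $\eta$ and $l$ vary by bounded factors there. By Fubini's theorem, the integral of the bracket against $\eta$ over $|x|\le\bar x$ is at most $C\rho^2+C(1+|u|)^{2s}r^2$. Integrating over $u$ gives $[\psi]_h^2\le Ct^{2(s\wedge1)}r^2+o(r^2)=o(r^2)$. □

**Lemma 6.** *Let $\mathcal E_h=\int(\hat m_h-m_h)^2\hat p_h\,dz$. For every law on $\mathbb R$, with $C$ universal,*
$$\|\hat\psi^h-\psi^h\|_n^2\le\mathcal E_h,\qquad\mathbb E\mathcal E_h\le38\sigma_h^2,\qquad\operatorname{Var}\mathcal E_h\le Ch\sigma_h^4,$$
$$\mathbb E\hat R_h^2=R_h^2+\mathbb E\mathcal E_h,\qquad\operatorname{Var}\hat R_h^2\le Ch\sigma_h^2(R_h^2+\sigma_h^2).$$

*Proof.* The first bound is Jensen's inequality. Drop the index $h$ and put $g_0=g-m$, $b=3/h$ and $\bar w(z)=\sup_xw(z,x)$. Then $|g_0|\le b$ and $\int\bar w=1+\pi/(2h)\le2.1/h$.

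For fixed $z$, let $S=\sum_i(wg_0)(z,X_i)$, $N=\sum_iw(z,X_i)$ and $\bar N=\mathbb EN$. Then $\hat m-m=S/N$ and $|S/N|\le b$. Moreover $\mathbb ES=0$, $\mathbb ES^2\le b^2\bar w\bar N$ and $\operatorname{Var}N\le\bar w\bar N$. From the identity $S/N=S/\bar N+(S/N)(1-N/\bar N)$ and the Cauchy–Schwarz inequality we get
$$\bar N\,\mathbb E(S/N)^2\le4b^2\bar w,\qquad\mathbb E(S^2/N)\le2b^2\bar w .\tag{15}$$
Since $n\mathcal E=\int S^2/N\,dz$, the bound on the mean follows.

For the variance, write
$$n\mathcal E=\max_{|y|\le b}\sum_iF_y(X_i),\qquad F_y(x)=\int w\,(2yg_0-y^2)\,dz ,$$
where $y$ ranges over functions of $z$. The maximum is attained at $\hat y=S/N$, and $F_y^2\le9b^2\int wy^2\,dz$. Replacing $X_i$ by an independent copy $X_i'$ lowers $n\mathcal E$ by at most $F_{\hat y}(X_i)-F_{\hat y}(X_i')$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) bounds the variance by the sum of the expected squared positive parts of these decreases. With (15),
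$$\operatorname{Var}(n\mathcal E)\le18b^2\,\mathbb E\int(N+\bar N)\hat y^2dz\le Ch^{-5}.$$

Finally, expanding $\hat m=m+S/N$ gives $\hat R^2=\mathbb P_nF+\mathcal E$, where $F(x)=\int w(m^2+2mg_0)\,dz$. Here $\mathbb EF=R^2$ and $\mathbb EF^2\le CR^2/h^2$. □

**Lemma 7.** *Let $\eta_n$ stay in a compact subset of $\mathscr H$, and let $r=r_n$ satisfy $\rho=O(r)$ and $\delta_n=o(r)$. Then $\hat\rho-\rho=o_P(r)$ and $\|\hat\rho\hat u-\psi\|_n=o_P(r)$.*

*Proof.* Note that $nr^2\to\infty$. Let $h_*$ attain $\delta_n$.

*Bandwidth and length.* The sum of $h^{1/2}$ over $\mathcal G_n$ is bounded. By Lemma 6 and Chebyshev's inequality, there is therefore a $\Xi=O_P(1)$ such that, for all $h\in\mathcal G_n$,
$$\mathcal E_h\le\Xi\sigma_h^2,\qquad|\hat R_h^2-\mathbb E\hat R_h^2|\le\Xi_h:=\Xi h^{1/4}(\rho\sigma_h+\sigma_h^2).$$
Consequently
$$\rho^2-[\psi]_h^2-40\sigma_h^2-\Xi_h\ \le\ \hat R_h^2-40\sigma_h^2\ \le\ \rho^2-[\psi]_h^2-2\sigma_h^2+\Xi_h .\tag{16}$$
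Comparing $\hat h$ with $h_*$ gives $[\psi]_{\hat h}^2+2\sigma_{\hat h}^2\le\Xi_{\hat h}+o_P(r^2)$.

On the event $\sigma_{\hat h}>\varepsilon r$ we have $\hat h\le(n\varepsilon^2r^2)^{-1/3}\to0$, so the right side is $o_P(1)\sigma^2_{\hat h}$. The probability of this event must therefore vanish. Thus $\sigma_{\hat h}$ and $[\psi]_{\hat h}$ are $o_P(r)$. By (16), $\hat\rho=\rho+o_P(r)$ and $\hat R_{\hat h}=O_P(r)$.

*Empirical error.* Choose a non-random $t\le h_*$ with $\sigma_t=o(r)$ and $P(\hat h\ge t)\to1$. There are at most $1/t$ bandwidths $h\ge t$. For each, $\mathbb P_n(\psi^h-\psi^{h_*})^2$ has variance at most $C\rho^2/(nt^2)$. These variances sum to $O(\rho^2\sigma_t^2)=o(r^4)$, so all the averages are simultaneously within $o_P(r^2)$ of their means. By (13), $\|\psi^{\hat h}-\psi^{h_*}\|_n=o_P(r)$.

Markov's inequality gives $\|\psi^{h_*}-\psi\|_n=o_P(r)$, and we have $\mathcal E_{\hat h}=o_P(r^2)$. Hence $\|\hat\psi^{\hat h}-\psi\|_n=o_P(r)$. The same variance bound for $\mathbb P_n(\psi^{h_*})^2$ gives $\|\psi\|_n=\rho+o_P(r)$.

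*Direction.* If $\rho/r\to0$ the claim follows, since $\|\hat u\|_n=1$. By passing to subsequences we may otherwise assume $\rho\asymp r$. The variables $\psi(\epsilon)/r$ and $\epsilon\psi(\epsilon)/r$ have mean zero, and by Hölder's inequality they have bounded moments of order $4/3$. Their sample means thus tend to zero. So the regression coefficients in step 3 are $o_P(r)$, and the residuals are within $o_P(r)$ of $\psi$ in $\|\cdot\|_n$.

It remains to check that these residuals are not discarded. Since $w_h(z,x)\le e^{\pi/h}w_h(z,x')$ for all $x,x'$, Jensen's inequality gives $\|\hat\psi^h\|_\infty^2\le e^{\pi/h}\hat R_h^2$. If $h\ge2\pi/\log n$, this is at most $\sqrt n\hat R_h^2$. Otherwise $\|\hat\psi^h\|_\infty^2\le Ch^{-2}\le Cn\sigma_h^2/\log n$. Together with $\max_i|X_i|=o_P(n^{1/4})$, this shows that the scaled residuals are $O_P(\sqrt{n/\log n})$ uniformly in $i$. They are therefore retained with probability tending to one. □
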